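# Minimal Domains of Approximate Equilibria in Graphical Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

To act optimally in a graphical multi-agent MDP, a self-interested agent must in general observe all of its ancestors in the dependency graph. We ask how far it must look when a loss of $\varepsilon$ is acceptable. We show that every problem with discount factor $\gamma$ and at most $1/\varepsilon$ actions per agent has a correlated Markov $\varepsilon$-equilibrium in which agents observe only their ancestors within distance $\exp(O(\ln^2(1/\varepsilon)/\ln(1/\gamma)))$. This distance is independent of the number of agents, the graph, and the strength of the interactions. We prove a lower bound of the same order in the exponent, valid on every dependency graph. For trees with public randomization, we determine the leading constant as well. Without correlation, or without time dependence, all ancestors remain necessary even for constant $\varepsilon$.

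## 1. Introduction

Graphical models describe large multi-agent Markov decision processes by recording which agents influence which others. When each agent has few parents, the description is short. The policies need not be, because an agent may have reason to watch agents that influence it only indirectly.

Dolgov and Durfee [6] studied this issue through the *minimal domain* $\mathcal X_m$, the set of agents whose states the policy of agent $m$ has to use. Their main result for self-interested agents [6, Proposition 3] identifies $\mathcal X_m$, under non-degeneracy assumptions, with the set $\mathcal E_m^-$ consisting of $m$ and its ancestors. This helps in shallow hierarchies, but in a strongly connected graph it leaves every agent observing everyone. Their analysis covers exact solutions only.

Later work obtains approximate locality under additional conditions. Value functions decay with distance once the policies are already local [16]. For teams, near-optimal local policies exist when influences are weak [7, 17]. For self-interested agents, the closest results we know are those of Neuman and Tuschmann [15], who approximate Nash equilibria locally under a contraction condition (see also [4]), and of Zhou et al. [18], who assume a potential structure and allow only local deviations. In static games, limits on locality have been derived from distributed computing [11] and from network geometry [12].

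We impose no condition on the interactions and let a deviating agent see every state. Write $\mathcal E_m^-(r)$ for $m$ and its ancestors within distance $r$, and put
$$\Lambda=\frac{\ln^2(1/\varepsilon)}{\ln(1/\gamma)}.$$
For problems with at most $1/\varepsilon$ actions per agent, our main result (Proposition 3) replaces the identity $\mathcal X_m=\mathcal E_m^-$ by
$$\mathcal E_m^-\big(e^{\Omega(\Lambda)}\big)\ \subseteq\ \mathcal X_m\ \subseteq\ \mathcal E_m^-\big(e^{O(\Lambda)}\big).$$
The right inclusion holds for some $\varepsilon$-equilibrium of every problem. The left inclusion holds for every $\varepsilon$-equilibrium of a suitable problem on any given graph. For trees with public randomization, the radius is $e^{(1/2+o(1))\Lambda}$ (Proposition 4). Two actions per agent already force a radius of $e^{\Omega(\Lambda)}$ on some graphs (Proposition 5).

Our policies are correlated and time-dependent, and we show that neither feature can be dropped (Proposition 2). A similar divide between stationary and non-stationary policies is known for computational complexity [5].

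The upper bounds track the flow of information through three known tools: backward induction [13], regret matching [10], and layer shifting [1]. The lower bounds rest on a recursive construction in which agents that act later carry messages between agents that act earlier. As a result, the required distances multiply over time.

## 2. Preliminaries

In this section, we recall the model and define the solution concept.

### 2.1. Graphical Multi-Agent MDPs

A graphical multi-agent MDP (graphical MMDP) [6] has a set $\mathcal M$ of $n$ agents. Agent $m$ has finite state and action sets $\mathcal S_m$ and $\mathcal A_m$, and we write $A=\max_m|\mathcal A_m|$. The distribution of its next state depends on its own state and action and on the states of its *transition-related* parents. Given the joint state and action, the agents move independently. The reward $R_m\in[0,1]$ depends on the states of $m$ and of its *reward-related* parents.

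The dependency graph has an edge to $m$ from each parent of either kind. The set $\mathcal E_m^-(r)$ consists of the agents with a directed path of length at most $r$ to $m$, and $\mathcal E_m^-=\mathcal E_m^-(\infty)$. If $i^t$ is the joint state at time $t$, the payoff of $m$ is
$$U_m=(1-\gamma)\sum_{t\ge0}\gamma^tR_m(i^t).$$

We fix $\gamma\in(0,1)$, take $\varepsilon\in(0,1)$, and abbreviate $\ell=\ln(1/\varepsilon)$ and $\lambda=\ln(1/\gamma)$, so that $\Lambda=\ell^2/\lambda$. Asymptotic notation refers to $\varepsilon\to0$, and all error terms depend only on $\varepsilon$ and $\gamma$.

### 2.2. Policies and Equilibria

A *history* is a sequence $h=(i^0,\dots,i^t)$ of joint states. At each step a fresh *signal* is drawn uniformly from $[0,1]$. The policy of $m$ maps the history and the current signal to a distribution on $\mathcal A_m$. A *recommendation* is drawn from this distribution, independently across agents. Any correlation between simultaneous actions can be produced in this way.

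Policies are *Markov* if they use the history only through $(t,i^t)$, *stationary* if they use it only through $i^t$, and *uncorrelated* if they ignore the signal.

**Definition 1** *A set of policies is an* $\varepsilon$-equilibrium *if, for every agent $m$ and history $h$, no deviation of $m$ starting at the end of $h$ raises $\mathbb E[U_m\mid h]$ by more than $\varepsilon$. A deviation may use all states so far and the agent's own recommendations. The equilibrium is* public *if this remains true when deviations may also use the signals so far.*

This is the correlated form of ex ante perfect $\varepsilon$-equilibrium (see [14]). In the non-public case, the signal is available to the device that issues an agent's recommendations, but not to the agent.

**Definition 2** *The* minimal domain $\mathcal X_m$ *contains agent $k$ if two histories that differ only in the states of $k$ give different distributions of $m$'s recommendation. Policies have* radius $r$ *if the policy of each agent $m$ uses only the time, the current signal, and the current states of $\mathcal E_m^-(r)$.*

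Policies of radius $r$ are Markov and satisfy $\mathcal X_m\subseteq\mathcal E_m^-(r)$.

## 3. Properties of Approximate Equilibria

We first develop the tools that our upper and lower bounds have in common.

### 3.1. Backward Induction

Let $H=\lceil\ln(2/\varepsilon)/\lambda\rceil$ and $\delta_t=\varepsilon/(2H\gamma^t)$ for $0\le t<H$. Then $\gamma^H\le\varepsilon/2$, each $\delta_t<1$, and
$$\sum_{t<H}\ln\frac1{\delta_t}=H\ln\frac{2H}{\varepsilon}-\lambda\frac{H(H-1)}2=\Big(\frac12+o(1)\Big)\Lambda. \tag{1}$$

Consider Markov policies that play fixed actions from time $H$ on. Set $V_m^H=0$ and, for $t<H$,
$$u_m^t(i,a)=\mathbb E\big[V_m^{t+1}(i')\mid i,a\big],\qquad V_m^t(i)=(1-\gamma)R_m(i)+\gamma\,\mathbb E\,u_m^t(i,a). \tag{2}$$
Here $i'$ is the next state, and the last expectation is over the recommendations at $(t,i)$. All these values lie in $[0,1]$.

**Proposition 1** *Suppose that, for all $t<H$ and all $i$, no agent $m$ can raise $\mathbb E\,u_m^t(i,a)$ by more than $\delta_t$ by replacing its recommendation $a_m$ with a function $\phi(a_m)$. Then the policies form an $\varepsilon$-equilibrium. If the hypothesis also holds when $\phi$ may use the signal, the equilibrium is public.*

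**Proof:** Signals are fresh. Hence, under any deviation and conditionally on everything that precedes the signal at time $t<H$,
$$(1-\gamma)R_m(i^t)+\gamma\,\mathbb E\,V_m^{t+1}(i^{t+1})\le V_m^t(i^t)+\delta_t.$$
Suppose the deviation starts at time $t_0<H$. Multiply by $\gamma^t$ and sum. The expected payoff from steps $t_0,\dots,H-1$ is at most $\gamma^{t_0}V_m^{t_0}(i^{t_0})+\varepsilon/2$, whereas obedience earns exactly $\gamma^{t_0}V_m^{t_0}(i^{t_0})$ in those steps. The steps from $H$ on are worth at most $\gamma^H\le\varepsilon/2$, which also covers $t_0\ge H$. ■

The product form of the transitions gives the following fact.

**Observation 1** *If $V_m^{t+1}$ depends only on the states of $\mathcal E_m^-(w-1)$, then $u_m^t$ depends only on the actions of $\mathcal E_m^-(w-1)$ and the states of $\mathcal E_m^-(w)$.*

### 3.2. Commitment Problems

Given a dependency graph and an integer $K\ge1$, we define a *commitment problem* in which each agent makes one decision. The actions are $0,\frac1K,\dots,1$. An agent's state consists of:

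- a *pointer*, which is one of its parents or $\bot$, and a *role*, which is voter or forecaster; neither ever changes;
- a *counter*, which decreases by one per step until it reaches $-3$;
- a stored action $q$, a *bit* $y$, a one-bit *register* $z$, and a *lock*.

The initial value of the counter is the agent's *deadline*. The counter's range is finite and includes all deadlines used below.

An action $a$ matters only in the step when the counter is $0$. An unlocked voter then sets $y=1$ if $a>1/2$, and $y=0$ otherwise. An unlocked forecaster sets $q=a$ and draws $y\in\{0,1\}$ with mean $a$. A locked agent merely clears its lock. In the step when the counter is $-2$, an agent that points to a transition-related parent with a negative counter copies that parent's bit into $z$. Nothing else changes.

An agent's *target* $\tau$ is the bit of the agent it points to if that agent is a reward-related parent, and is $z$ otherwise. Its reward is zero until its counter is $-3$. From then on, its reward is its *score*:
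$$\mathbf 1[y=\tau]\ \text{ for a voter},\qquad 1-(q-\tau)^2\ \text{ for a forecaster}.$$

Call an agent *active* if it starts unlocked with a deadline $t\ge0$ and points either to $\bot$ or to an agent with deadline at most $t+1$. From time $t+3$ on, its target is constant. It equals the initial register in the first case and the parent's final bit in the second. Thus its payoff is $\gamma^{t+3}$ times its score. Put
$$e_t=\varepsilon\gamma^{-t-3}.$$
Below, bits and targets mean their final values, and histories are those that can arise under some choice of actions. Every $\varepsilon$-equilibrium has the following property.

> $(*)$ After any history up to time $t$, an active agent with deadline $t$ cannot raise its expected score by more than $e_t$ by deviating at time $t$.

For Markov policies, $(*)$ holds even if Definition 1 is imposed only at time $0$, for every initial state. Indeed, take a history ending in $i^t$. In its initial state, lock every agent with deadline in $[0,t-1]$ and preset its $q$ and $y$ to their values in $i^t$. The modified process is in state $i^t$ at time $t$ with certainty, and a Markov policy continues from there in the same way. All our lower bounds therefore cover this weaker notion too.

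**Observation 2** *Fix $b\in\{0,1\}$, a history up to time $t$, and an active voter with deadline $t$. Suppose that, given any recommendation and any action of the voter, its target is $b$ with probability at least $3/4$. Then it can raise its expected score by at least $\frac12\Pr[y\ne b]$. In an $\varepsilon$-equilibrium, therefore, $\Pr[y\ne b]\le2e_t$.*

**Proof:** Let the voter play $b$ whenever its recommendation would give $y\neq b$. On those recommendations, its expected score rises from at most $1/4$ to at least $3/4$. On the others, nothing changes. ■

The first conclusion also holds, with the same proof, conditionally on a public signal.

### 3.3. Relays

Let $v_0\to v_1\to\dots\to v_N$ be a simple path. A *schedule* gives roles and deadlines to $v_1,\dots,v_N$, leaves them unlocked, and points each at its predecessor. For $j\ge2$, the deadline of $v_{j-1}$ may exceed that of $v_j$ by at most one.

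**Definition 3** *A schedule is a* $(t,\eta)$-relay *for a given equilibrium if all its deadlines are at least $t$, agent $v_N$ is a voter with deadline $t$, and the following holds. For every initial state that follows the schedule and gives $v_0$ a deadline below $t$, and after every history from that state up to time $t$, the bits of $v_N$ and $v_0$ differ with probability at most $\eta$.*

**Observation 3** *Let $\varepsilon\le\gamma^3/8$, so that $2e_0\le1/4$. If, in an $\varepsilon$-equilibrium, every simple path of length between $1$ and $r$ has a $(0,1/4)$-relay, then $\mathcal X_m\supseteq\mathcal E_m^-(r)$ for all $m$.*

**Proof:** For $k\in\mathcal E_m^-(r)$ with $k\neq m$, put a relay on a shortest path from $k$ to $m$ and give $k$ the counter $-3$. Changing the initial bit of $k$ from $0$ to $1$ moves the probability that $a_m>1/2$ at time $0$ from at most $1/4$ to at least $3/4$. For $k=m$, make $m$ a voter with deadline $0$ and pointer $\bot$, change its register, and apply Observation 2. ■

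To estimate the lengths of relays, we will use that, for constants $\kappa>0$ and $c$,
$$\sum_{s\ge0}\max(0,\,x-\kappa s-c)=\frac{x^2}{2\kappa}+O(x)\qquad(x\to\infty). \tag{3}$$

## 4. Stationary or Uncorrelated Policies

We begin by showing that approximation alone does not shrink minimal domains.

**Proposition 2** *Every graphical MMDP has a stationary, uncorrelated exact equilibrium with $\mathcal X_m\subseteq\mathcal E_m^-$ for all $m$. Conversely, every dependency graph carries a two-action problem in which, for $\varepsilon\le\gamma^3/8$, every $\varepsilon$-equilibrium that is stationary or uncorrelated has $\mathcal X_m\supseteq\mathcal E_m^-$ for all $m$.*

**Proof:** The first part follows the order of computation in [6]. We use Fink's theorem [8]: every finite discounted stochastic game has stationary mixed policies that form a Nash equilibrium from every initial state.

Process the strongly connected components in topological order. The agents of a component share a set $\mathcal E=\mathcal E_m^-$, which is closed under taking parents. With the earlier policies fixed, they play a stochastic game on the states of $\mathcal E$, and we apply Fink's theorem to it. Each resulting value function also solves that agent's Bellman optimality equation on the full state space, because the other states affect neither its reward nor the transitions in $\mathcal E$. Hence no deviation gains.

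For the converse, take the commitment problem with $K=1$. By Observation 3, it suffices to find a $(0,1/4)$-relay on every simple path. Make $v_1,\dots,v_N$ voters, and let $b$ be the bit of $v_0$.

If the policies are uncorrelated, give all these voters deadline $0$. The bit of $v_{j-1}$ is independent of the recommendation and action of $v_j$. By Observation 2 and induction on $j$, each bit equals $b$ with probability at least $3/4$.

If the policies are stationary, give $v_j$ deadline $N-j$ and use induction on $N$. The case $N=1$ is Observation 2. For $N>1$, every possible state at time $1$ follows the schedule for the path that ends at $v_{N-1}$. By stationarity, play continues as if this were the initial state. So the target of $v_N$ is $b$ with probability at least $3/4$, whatever happens at time $0$, and Observation 2 applies. ■

Thus the worst-case characterization of [6] needs no non-degeneracy assumptions and survives a constant error. The last argument also explains why Definition 1 discounts gains to time $0$. If gains were measured from the time of deviation, $(*)$ would hold with $e_0$ at every deadline, and the same schedule would force all ancestors into the domain of any equilibrium policy.

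## 5. Correlated Markov Policies

When correlation and time dependence are both allowed, the required radius no longer grows with the number of agents. The following is our main result.

**Proposition 3**

1. *Every graphical MMDP has an $\varepsilon$-equilibrium of radius at most $A^{2H}e^{(1+o(1))\Lambda}$. This is $e^{(1+o(1))\Lambda}$ for fixed $A$, and at most $e^{(3+o(1))\Lambda}$ for $A\le1/\varepsilon$.*
2. *For all sufficiently small $\varepsilon$, every dependency graph carries a problem with $A\le1/\varepsilon$ in which every $\varepsilon$-equilibrium has $\mathcal X_m\supseteq\mathcal E_m^-\big(e^{(1/8-o(1))\Lambda}\big)$ for all $m$.*

**Proof of part 1:** We construct the policies backward in time, maintaining that every $V_m^t$ depends only on the states of $\mathcal E_m^-(w_t-1)$. We start with $w_H=1$. Fix $t<H$ and a joint state $i$, and put $w=w_{t+1}$ and $T=\lceil(A/\delta_t)^2\rceil\ge2$.

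*The stage policy.* We run $T$ rounds of regret matching [10] on mixed actions in the game with payoffs $u_m^t(i,\cdot)$. Let $x_m^k$ be the mixed action of $m$ in round $k$, and let $g^k(a)$ be its expected payoff from action $a$ against the others' mixed actions in that round. Define matrices
$$\Delta^k(a,a')=x_m^k(a)\big(g^k(a')-g^k(a)\big),\qquad Z^k=\Delta^1+\dots+\Delta^k,\qquad Z^0=0,$$
and write $Z_+$ for the entrywise positive part of $Z$. The vector $x_m^k$ is a stationary distribution, selected by a fixed rule, of the continuous-time Markov chain with rates $Z_+^{k-1}$.

Stationarity gives
$$\langle Z_+^{k-1},\Delta^k\rangle=\sum_{a'}g^k(a')\Big[\sum_a x_m^k(a)Z_+^{k-1}(a,a')-x_m^k(a')\sum_aZ_+^{k-1}(a',a)\Big]=0.$$
In the Frobenius norm, $\|\Delta^k\|^2\le A$, so
$$\|Z_+^k\|^2\le\|Z_+^{k-1}+\Delta^k\|^2\le\|Z_+^{k-1}\|^2+A.$$
Let the signal select a uniform round $k\in\{1,\dots,T\}$, and draw the recommendations from the $x_m^k$. By the Cauchy–Schwarz inequality, a replacement $\phi$ gains
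$$\frac1T\sum_aZ^T(a,\phi(a))\le\frac{\sqrt A\,\|Z_+^T\|}T\le\frac A{\sqrt T}\le\delta_t.$$
Proposition 1 therefore applies.

*The radius.* The vector $x_m^1$ is constant. By Observation 1, $x_m^{k+1}$ is determined by the states of $\mathcal E_m^-(w)$ and the first $k$ mixed actions of the agents in $\mathcal E_m^-(w-1)$. By induction, $x_m^k$ depends only on the states of $\mathcal E_m^-((k-1)w)$.

By (eq. 2), $V_m^t$ then depends only on ancestors within distance
$$\max\{w,\ w-1+(T-1)w\}=Tw-1.$$
We may thus take $w_t=Tw_{t+1}$. The radius is at most $w_0\le\prod_{t<H}2(A/\delta_t)^2$, and (eq. 1) gives the bound. ■

**Proof of part 2:** Take the commitment problem with $K=\lceil\varepsilon^{-1/2}\rceil$, so that $A=K+1\le1/\varepsilon$ for small $\varepsilon$. Fix an $\varepsilon$-equilibrium. For even $t$, let
$$L_t=\Big\lfloor\frac1{16\sqrt{e_{t+2}}}\Big\rfloor,\qquad D_t=\begin{cases}1&\text{if }L_t=0,\\ L_tD_{t+2}&\text{otherwise.}\end{cases}$$
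The sequence $L_t$ is non-increasing and eventually zero. We prove by backward induction that *every simple path of length $1\le N\le D_t$ has a $(t,2e_t)$-relay*. For $N=1$, a single voter works by Observation 2. This includes the base case $L_t=0$.

*The schedule.* Let $N\ge2$, and make $v_N$ a voter with deadline $t$. Split $v_1,\dots,v_{N-1}$ into $L\le L_t$ nonempty consecutive blocks of at most $D_{t+2}$ agents each. Make the last agent $f_j$ of block $j$ a forecaster with deadline $t+1$, and put $f_0=v_0$. Schedule the other agents of block $j$, if there are any, as a $(t+2,2e_{t+2})$-relay starting from $f_{j-1}$. No deadline exceeds that of the next agent by more than one, so this is a schedule.

*The forecasters.* Fix a history up to time $t+1$. Let $q_j$ and $y_j$ be the action and bit of $f_j$, and let $b=y_0$. Whatever state is reached at time $t+2$, the target of $f_j$ equals $y_{j-1}$ except with probability at most $2e_{t+2}$. Hence, whether or not $f_j$ deviates, replacing its target by $y_{j-1}$ changes its expected score by at most $2e_{t+2}$. A deviation by $f_j$ does not affect $y_{j-1}$. So $(*)$ gives, for every $\phi$,
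$$\mathbb E(q_j-y_{j-1})^2-\mathbb E(\phi(q_j)-y_{j-1})^2\le e_{t+1}+4e_{t+2}\le\xi,\qquad\text{where }\xi=5e_{t+2}. \tag{4}$$

Since $1/K\le\sqrt\xi$, some multiple $\theta$ of $1/K$ lies in $[\sqrt\xi,2\sqrt\xi]$. Let $\phi(q)$ be $q\mp\theta$, clipped to $[0,1]$. Clipping does not increase the distance to $y_{j-1}$, so the left side of (eq. 4) is at least $\pm2\theta\,\mathbb E(q_j-y_{j-1})-\theta^2$. Using $\mathbb E\,y_j=\mathbb E\,q_j$, we obtain
$$|\mathbb E\,y_j-\mathbb E\,y_{j-1}|\le\frac\xi{2\theta}+\frac\theta2\le\frac32\sqrt\xi\le4\sqrt{e_{t+2}}.$$
Summing over $j$ gives
$$\Pr[y_L\ne b]=|\mathbb E\,y_L-b|\le4L\sqrt{e_{t+2}}\le\frac14.$$

*The voter.* This bound holds after every history up to time $t+1$, and $y_L$ is the target of $v_N$. By Observation 2, $v_N$ errs with probability at most $2e_t$. This completes the induction.

Observation 3 now gives $\mathcal X_m\supseteq\mathcal E_m^-(D_0)$. We have $L_{2s}=\lfloor\varepsilon^{-1/2}\gamma^{s+5/2}/16\rfloor$, and $\max(1,\lfloor x\rfloor)\ge x/2$. By (eq. 3),
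$$\ln D_0\ge\sum_{s\ge0}\max\big(0,\ \ell/2-\lambda s-O(1)\big)=\Lambda/8-O(\ell).\qquad■$$

The two roles do different jobs. A chain of forecasters carries a bit over a long distance while its error slowly grows to $1/4$. The quadratic score [2] keeps this growth additive even under correlation, reflecting the link between calibration and correlated equilibrium [9]. A voter that acts one step earlier then reduces the error, so that the whole chain can serve as one link of a still earlier chain. Consequently, although only $O(\ln(1/\varepsilon))$ time steps matter to the payoffs, no radius polynomial in $1/\varepsilon$ is enough.

The proof of part 1 is also a distributed algorithm, in which each agent builds its tables from those of ancestors within distance $w_0$. For fixed $\varepsilon$, $\gamma$, in-degree, and local state and action counts, it takes $O(n)$ arithmetic operations, although the constant is very large. Cycles require no special treatment.

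### 5.1. Layered Dependency Graphs

Call a graph *layered* if its agents have integer levels and every edge goes from one level to the next. Every directed tree is layered. On these graphs the signal can be public, and the two bounds agree in the leading constant.

**Proposition 4**

1. *Every graphical MMDP on a layered graph has a public $\varepsilon$-equilibrium of radius at most $e^{(1/2+o(1))\Lambda}$, for any number of actions. Its recommendations are deterministic given the signal.*
2. *For all sufficiently small $\varepsilon$, every dependency graph carries a two-action problem in which every public $\varepsilon$-equilibrium has $\mathcal X_m\supseteq\mathcal E_m^-\big(e^{(1/2-o(1))\Lambda}\big)$ for all $m$.*

**Proof of part 1:** We maintain the same invariant on $w_t$ as before, but use layer shifting [1] in each stage. Let $w=w_{t+1}$ and $T=\lceil1/\delta_t\rceil$. Band $\beta$ consists of levels $\beta w,\dots,\beta w+w-1$. The signal selects a uniform residue modulo $T$. Agents in bands with this residue are *idle* and play a fixed action.

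Every other agent $m$, in order of level, plays a best response for $u_m^t(i,\cdot)$, with ties broken by a fixed rule. This is well defined because, by Observation 1, the other actions that matter belong to lower levels. An agent that sees the signal can gain only when it is idle, so it gains at most $1/T\le\delta_t$. Proposition 1 gives a public $\varepsilon$-equilibrium.

Let $m$ be non-idle, and let $\beta$ be the nearest lower band with the selected residue. Each best response in the bands above $\beta$ uses only states and actions at levels $\beta w$ or higher, and the actions in band $\beta$ are constant. By induction on level, the action of $m$ depends only on the states of $m$ and its ancestors at levels $\beta w$ or higher. These lie in $\mathcal E_m^-(Tw-1)$.

By (eq. 2) and Observation 1, we may take $w_t=(T+1)w\le3w/\delta_t$. The bound follows from (eq. 1). ■

**Proof of part 2:** Take the commitment problem with $K=1$ and fix a public $\varepsilon$-equilibrium. For all $t\ge0$, now let $L_t=\lfloor1/(512e_t)\rfloor$ and $D_t=L_t(D_{t+1}+1)$, with $D_t=0$ once $L_t=0$. We prove by backward induction that every simple path of length $1\le N\le D_t$ has a $(t,1/8)$-relay. The claim is empty when $D_t=0$.

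Split $v_1,\dots,v_N$ into $L\le L_t$ nonempty consecutive blocks of at most $D_{t+1}+1$ agents each. Make the last agent $f_j$ of block $j$ a voter with deadline $t$, and put $f_0=v_0$. Schedule the rest of the block, if any, as a $(t+1,1/8)$-relay from $f_{j-1}$.

Fix a history up to time $t$, and let $b$ be the bit of $v_0$. Let $\rho_j(\omega)$ be the probability that the bit of $f_j$ differs from $b$, given the signal $\omega$ at time $t$. Thus $\rho_0=0$. Consider the set of signals
$$B_j=\{\omega:\ \rho_{j-1}(\omega)\le1/16<\rho_j(\omega)\}.$$
Given $\omega$, the bit of $f_{j-1}$ is independent of the recommendation and action of $f_j$. So for $\omega\in B_j$, and for any such recommendation and action, the target of $f_j$ is $b$ with probability at least $1-1/16-1/8\ge3/4$.

By Observation 2, $f_j$ can gain at least $1/32$ on each signal in $B_j$. Hence $\Pr[B_j]\le32e_t$ by $(*)$. Outside $\bigcup_jB_j$ we have $\rho_L\le1/16$. The error of $v_N=f_L$ is therefore at most $1/16+32Le_t\le1/8$.

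Finally, (eq. 3) gives
$$\ln D_0\ge\sum_{t\ge0}\max\big(0,\ \ell-\lambda t-O(1)\big)=\Lambda/2-O(\ell),$$
and Observation 3 applies. ■

For example, consider a hierarchy in which each agent has at most one parent. An agent at depth $d$ needs $d+1$ states for exact optimality in the worst case. For a public $\varepsilon$-equilibrium, the worst-case number is $\min\{d+1,\ e^{(1/2+o(1))\Lambda}\}$.

### 5.2. Cyclic Dependency Graphs

The lower bound of Proposition 3 uses more actions as $\varepsilon$ decreases. With cycles, two actions suffice. We replace the forecasters by a chain of zero-sum interactions and add up the agents' gains from deviating, as is done for zero-sum polymatrix games [3].

**Proposition 5** *For all sufficiently small $\varepsilon$, there is a graphical MMDP with two actions and at most two parents per agent, deterministic transitions, and only reward-related edges, with the following property. For some agent $m$ and some ancestor $k$ at distance at least $e^{(1/4-o(1))\Lambda}$, every $\varepsilon$-equilibrium has $k\in\mathcal X_m$.*

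**Proof:** Take $K=1$ and add a third role. A *balancer* sets its bit as a voter does, but has two reward-related parents, a left one and a right one. Write bits as signs $\sigma=2y-1$. Its score is
$$\tfrac14\big(2+\sigma(\sigma_{\rm left}-\sigma_{\rm right})\big)\in[0,1],$$
where a missing right parent counts as $0$. Property $(*)$ holds for a balancer whose parents have deadlines at most one step after its own.

For even $t$, put $L_t=\lfloor1/(72e_{t+2})\rfloor$. We define a graph $\Gamma_t$ attached to an *input* agent. Its *output* is a voter with deadline $t$. If $L_t<2$, this voter is the whole of $\Gamma_t$ and points to the input. Otherwise, with $L=L_t$:

- there are balancers $f_1,\dots,f_L$ with deadline $t+1$, and the left parent of $f_1$ is the input;
- for $j<L$, the left parent of $f_{j+1}$ is the output of a new copy of $\Gamma_{t+2}$ with input $f_j$;
- for $j<L$, the right parent of $f_j$ is the output of a new copy of $\Gamma_{t+2}$ with input $f_{j+1}$;
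- the output voter points to $f_L$.

We claim that, if the input has a deadline below $t$, then after every history up to time $t$ the output bit differs from the input bit with probability at most $2e_t$. For $L_t<2$, this is Observation 2.

Otherwise, fix a history up to time $t+1$. Let $\sigma_0$ be the sign of the input, let $\sigma_j$ be that of $f_j$, and put $\sigma_{L+1}=0$. By induction, the parents of $f_j$ have signs $\sigma_{j-1}$ and $\sigma_{j+1}$ except with probability at most $4e_{t+2}$, whether or not $f_j$ deviates. Applying $(*)$ to the deviation that always chooses $\sigma_0$ gives
$$\tfrac14\,\mathbb E\big[(\sigma_0-\sigma_j)(\sigma_{j-1}-\sigma_{j+1})\big]\le e_{t+1}+8e_{t+2}\le9e_{t+2}.$$
The sum over $j$ telescopes:
$$\sum_{j=1}^L(\sigma_0-\sigma_j)(\sigma_{j-1}-\sigma_{j+1})=\sigma_0(\sigma_0+\sigma_1-\sigma_L)-\sigma_0\sigma_1=1-\sigma_0\sigma_L.$$
Hence $\Pr[\sigma_L\ne\sigma_0]\le18Le_{t+2}\le1/4$. Observation 2 proves the claim.

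Attach $\Gamma_0$ to a new agent $k$ with counter $-3$, and let $m$ be its output. Changing the bit of $k$, as in Observation 3, shows that $k\in\mathcal X_m$.

When $L_t\ge2$, every directed path from the input of $\Gamma_t$ to its output crosses at least $L_t-1$ copies of $\Gamma_{t+2}$. Since $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$, the logarithm of the distance from $k$ to $m$ is at least
$$\sum_{s\ge0}\max\big(0,\ \ell-2\lambda s-O(1)\big)=\Lambda/4-O(\ell).\qquad■$$

Together with Proposition 3, this shows that for every fixed $A\ge2$ the worst-case radius lies between $e^{(1/4-o(1))\Lambda}$ and $e^{(1+o(1))\Lambda}$.

## 6. Conclusions

We have extended the ancestor characterization of minimal domains to approximate equilibria. For stationary or uncorrelated policies, the characterization persists at constant error. For correlated Markov policies, the ancestors within distance $\exp(\Theta(\ln^2(1/\varepsilon)/\ln(1/\gamma)))$ are sufficient and, in the worst case, necessary. No weak-coupling, potential, or geometric assumption is needed.

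The constant in the exponent is $1/2$ for public equilibria on layered graphs. On general graphs with a fixed number of actions, we have placed it between $1/4$ and $1$ but have not determined it. Our lower bounds allow policies that remember all past states. They do not cover signals that are drawn once and reused over time, and the radius in that model is a natural subject for further work.
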